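# Bounded Degree Survivable Network Design with Degree Violation Three and Logarithmic Connectivity Loss

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MINIMUM BOUNDED-DEGREE STEINER NETWORK problem asks for a cheapest subgraph that has $r_{uv}$ edge-disjoint paths between each pair $u,v$ and degree at most $B_v$ at each vertex $v$. Lau and Singh approximated the cost within a factor of two while exceeding the degree bounds by $O(r_{max})$, where $r_{max}$ is the largest requirement. They also showed that rounding the natural linear program can force a violation of $\Omega(r_{max})$.

We show that the dependence on $r_{max}$ disappears if a small additive loss in connectivity is allowed. For every instance whose linear program is feasible, we prove the following.

- For arbitrary requirements on $t$ terminals, one can find in polynomial time a subgraph of cost at most 2OPT, with degrees at most $B_v+3$, in which each pair has $r_{uv}-O(\log t)$ edge-disjoint paths.
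- If the requirements have the form $r_{uv}=\min\{r_u,r_v\}$ and take $q$ distinct positive values, the same cost and degree bounds are achievable with a connectivity loss of $O(\min\{q,\sqrt{r_{max}}\})$. For Steiner $k$-edge-connected subgraphs this is an absolute constant.

The proofs rest on a new property of basic solutions. When no rounding step applies, the total residual requirement of any family of disjoint sets is at most a constant times the maximum number of disjoint unsatisfied sets.

**Keywords:** Approximation Algorithms, Survivable Network Design, Bounded Degree, Iterative Relaxation.

## 1. INTRODUCTION

Degree bounds limit the load on the nodes of a network, and connectivity requirements protect it against link failures. For trees and forests the two kinds of constraints can be met together with only a constant additive error in the degrees. For higher connectivity, the errors of known algorithms grow with the requirements. This paper asks how much connectivity has to be given up to make the degree error constant again.

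An instance of MINIMUM BOUNDED-DEGREE STEINER NETWORK consists of an undirected loopless multigraph $G=(V,E)$, costs $c_e\ge 0$, and nonnegative integer requirements $r_{uv}$ and degree bounds $B_v$. Each edge may be used at most once. Write $d_H(v)$ for the degree of $v$ in a subgraph $H$, and $\lambda_H(u,v)$ for the maximum number of edge-disjoint $u$–$v$ paths in $H$. The goal is a cheapest $H$ with $\lambda_H(u,v)\ge r_{uv}$ and $d_H(v)\le B_v$ for all $u,v$. Its cost is denoted by OPT. A *terminal* is a vertex involved in a positive requirement.

Our algorithms need only the feasibility of the standard relaxation (LP) of Section 2.1. We denote its optimal value by $\mathrm{LP}^*$, so that $\mathrm{LP}^*\le\mathrm{OPT}$.

**THEOREM 1.1.** *There is a polynomial time algorithm which, given an instance with $t$ terminals for which (LP) is feasible, returns a subgraph $H$ of cost at most $2\,\mathrm{LP}^*$ such that*

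$$d_H(v)\le B_v+3\qquad\text{and}\qquad \lambda_H(u,v)\ge r_{uv}-63\log_2(t+1)\qquad\text{for all }u,v.$$

In a classical special case [4], each vertex has a nonnegative integer *type* $r_v$, and $r_{uv}=\min\{r_u,r_v\}$. This covers single-source requirements. It also covers Steiner $k$-edge-connected subgraphs, where all types are $0$ or $k$. Here the loss can be bounded independently of the size of the graph.

**THEOREM 1.2.** *Suppose that (LP) is feasible, that $r_{uv}=\min\{r_u,r_v\}$ for all $u,v$, and that the requirements take $q$ distinct positive values. There is a polynomial time algorithm which returns a subgraph $H$ of cost at most $2\,\mathrm{LP}^*$ such that*

$$d_H(v)\le B_v+3\qquad\text{and}\qquad \lambda_H(u,v)\ge r_{uv}-\min\{64q,\ 16\sqrt{r_{max}}\}\qquad\text{for all }u,v.$$

The cost and degree bounds in both theorems are those that Lau and Singh [10] give for Steiner *forests*. For general requirements met exactly, they obtained degrees $B_v+6r_{max}+3$, which Lau and Zhou [11] improved to $\min\{B_v+3r_{max},\,2B_v+2\}$. One can get a constant violation from the latter bound by halving the fractional solution, but this gives up half of every requirement. Theorem 1.1 replaces that factor of two by an additive logarithm.

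Some loss is unavoidable for an algorithm that assumes only that (LP) is feasible: with no loss, the degree violation can be $r_{max}/2$ [10]. We do not show that a logarithmic loss is necessary. Note also that Theorem 1.1 promises nothing to a pair whose requirement is below the loss, so it is a result about highly connected networks.

Theorem 1.1 has a purely graph-theoretic consequence, in the spirit of Nash-Williams' well-balanced orientation theorem [14].

**COROLLARY 1.3.** *For every $\alpha\in[0,1]$, every loopless multigraph $G$ on $n$ vertices has a spanning subgraph $H$ such that, for all $u,v$,*

$$d_H(v)\le\lceil\alpha\, d_G(v)\rceil+3\qquad\text{and}\qquad\lambda_H(u,v)\ge\lfloor\alpha\,\lambda_G(u,v)\rfloor-63\log_2(n+1).$$

Indeed, the constant vector $\alpha$ is feasible for (LP) with $B_v=\lceil\alpha d_G(v)\rceil$ and $r_{uv}=\lfloor\alpha\lambda_G(u,v)\rfloor$. Independent sampling cannot give such a result. In $K_{2,n}$ it keeps only about an $\alpha^2$ fraction of the connectivity between the two vertices of high degree.

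### 1.1 Techniques

We start from three steps used in [9, 10]: fix an integral edge, drop the degree constraint of a vertex with few remaining edges, or pick an edge of value at least $\frac12$ between unconstrained vertices. These steps lose a factor of two in the cost and an additive three in the degrees. With large requirements it can happen that none of them applies.

A natural response is to discard the cut constraints that are almost satisfied. This destroys the weak supermodularity on which uncrossing relies. The known remedies [6, 8] use the special structure of spanning $k$-edge-connectivity. We instead subtract a constant from *every* requirement, which preserves weak supermodularity. The problem is then to bound how often this is done.

We measure progress by the maximum number $\nu$ of disjoint sets with positive residual requirement. Our main lemma says that when no step applies, any family of disjoint sets has total residual requirement less than $32\nu$. Subtracting 63 from all requirements therefore halves $\nu$.

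To prove the lemma, we would like to show that the basic solution has $O(\nu)$ edges. Counting gives this bound except for the contribution of chains of tight sets in which consecutive cuts differ in two light edges of equal value. We merge each such pair into a single edge. This resembles splitting-off [13], but the two edges need not share an endpoint, and the new graph is used only in the analysis. The central step is to show that all these mergers, performed at once, preserve every cut constraint.

### 1.2 Related Work

Fürer and Raghavachari [2] approximated the minimum degree of a Steiner tree to within one. For spanning trees with costs, Goemans [3] obtained optimal cost with degree violation two, and Singh and Lau [16] reduced the violation to one. Jain [7] introduced iterative rounding to give a 2-approximation for Steiner networks. Lau, Naor, Salavatipour and Singh [9] extended it to degree bounds, with degrees $2B_v+3$, and Louis and Vishnoi [12] improved this to $2B_v+2$.

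The idea of trading an additive amount of connectivity for better guarantees in iterative rounding is due to Hershkowitz, Klein and Zenklusen [6]. For the $k$-edge-connected *spanning* subgraph problem, they find a $(k-10)$-edge-connected subgraph of cost at most $\mathrm{LP}^*$. Kumar and Swamy [8] reduced the loss to two for even $k$ and three for odd $k$, and also handled degree bounds with constant violation; see also Nutov [15].

Kumar and Swamy ask whether similar additive guarantees hold for more general survivable network design problems. Theorems 1.1 and 1.2 give such guarantees for connectivity and degrees. The cost bound $\mathrm{LP}^*$ does not extend, as an example in Section 3 shows. Multiplicative connectivity loss has been studied in the online setting, without degree bounds, by Hajiaghayi and Seddighin [5].

## 2. ARBITRARY CONNECTIVITY REQUIREMENTS

### 2.1 Background

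For $S\subseteq V$, let $\delta(S)$ be the set of edges of $E$ with exactly one end in $S$, and let $\chi_{\delta(S)}\in\mathbb R^E$ be its characteristic vector. For an edge set $F$, let $d_F(S)$ be the number of edges of $F$ with exactly one end in $S$.

A function $p:2^V\to\mathbb Z$ with $p(\emptyset)=p(V)=0$ is *weakly supermodular* if every two sets $X,Y$ satisfy at least one of

$$p(X)+p(Y)\le p(X\cap Y)+p(X\cup Y),\qquad p(X)+p(Y)\le p(X-Y)+p(Y-X).$$

The cut function of a graph with nonnegative edge weights satisfies the reverse of both inequalities. The function $f(S)=\max_{u\in S,v\notin S}r_{uv}$, where an empty maximum is $0$, is weakly supermodular [7].

Given $p$, a set $W\subseteq V$ and integer bounds $b_v$, consider

$$
\begin{array}{llll}
\text{(LP)}\quad & \text{minimize} & \sum_{e\in E}c_ex_e\\
& \text{subject to} & x(\delta(S))\ge p(S) & \forall S\subseteq V\\
& & x(\delta(v))\le b_v & \forall v\in W\\
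& & 0\le x_e\le 1 & \forall e\in E.
\end{array}
$$

The relaxation of the input instance has $p=f$, $b=B$ and $W=V$.

A family of sets is *laminar* if any two members are disjoint or nested. We use the following result of [9], which also appears as Lemma 2.1 of [10].

**LEMMA 2.1.** *Let $p$ be weakly supermodular, and let $x$ be a basic feasible solution of (LP) with $0<x_e<1$ for all $e$. There are a laminar family $\mathcal L$ of sets with $x(\delta(S))=p(S)$ and a set $T\subseteq W$ such that the vectors $\chi_{\delta(S)}$ for $S\in\mathcal L$ and $\chi_{\delta(v)}$ for $v\in T$ form a basis of $\mathbb R^E$. In particular, $|E|=|\mathcal L|+|T|$.*

Our analysis uses two parameters of $p$:

- $\nu(p)$ is the maximum number of pairwise disjoint sets $S$ with $p(S)\ge1$.
- $\Phi(p)$ is the maximum of $\sum_i p(S_i)$ over all families of pairwise disjoint sets $S_i$.

The empty family shows that $\Phi(p)\ge0$. An edge is *heavy* if $x_e\ge\frac12$, and *light* otherwise.

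### 2.2 Iterative Algorithm

In the algorithm, $E$ holds the undecided edges, $F$ the chosen edges, and $L$ the connectivity given up so far. The *residual program* is (LP) with

$$p(S)=f(S)-d_F(S)-L\quad(\emptyset\ne S\ne V),\qquad b_v=B_v-d_F(v),$$

and $p(\emptyset)=p(V)=0$.

This function $p$ is weakly supermodular. Subtracting a cut function and a constant preserves the defining inequalities. Resetting the values at $\emptyset$ and $V$ to zero only increases the right-hand sides, unless $X$ or $Y$ is $\emptyset$ or $V$. In that case the first inequality is an identity.

> **Algorithm 1**
>
> 1. Set $F\leftarrow\emptyset$, $W\leftarrow V$ and $L\leftarrow0$.
> 2. While $E\neq\emptyset$, compute a basic optimal solution $x$ of the residual program and perform the first step that applies.
>
>    (a) *Fixing an integral edge:* If some $x_e\in\{0,1\}$, remove $e$ from $E$, and add it to $F$ if $x_e=1$.
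>
>    (b) *Dropping a degree constraint:* If some $v\in W$ meets at most four edges of $E$, remove $v$ from $W$.
>
>    (c) *Rounding a heavy edge:* If some heavy edge has no end in $W$, move it from $E$ to $F$.
>
>    (d) *Lowering the requirements:* Set $L\leftarrow L+63$.
> 3. Return $H=(V,F)$.

The following lemma describes the solutions at which Step 2(d) is reached.

**LEMMA 2.2.** *Let $p$ be weakly supermodular and $E\ne\emptyset$. For every basic feasible solution $x$ of (LP), at least one of the following holds.*

1. *Some edge has $x_e\in\{0,1\}$.*
2. *Some vertex of $W$ meets at most four edges of $E$.*
3. *Some heavy edge has no end in $W$.*
4. *$\Phi(p)<32\,\nu(p)$.*

We prove Lemma 2.2 in Section 2.3, after deriving Theorem 1.1 from it. The cost and degree analysis follows [9, 10]. We state it in a form that also serves Section 3.

**LEMMA 2.3.** *Suppose that the initial program is feasible. Replace Step 2(d) by any operation that changes only $p$ and increases none of its values. Then the residual program stays feasible. On termination, $p\le0$, the cost of $F$ is at most $2\,\mathrm{LP}^*$, and $d_F(v)\le B_v+3$ for all $v$.*

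PROOF. After every step, the restriction of $x$ to the remaining edges is feasible for the new residual program. To see this, note that choosing an edge $e$ lowers the requirement of each cut containing it by $1\ge x_e$, and that it lowers a bound in $W$ only when $x_e=1$. The other steps delete an edge of value zero or relax constraints.

Every chosen edge is heavy. Hence the cost of $F$ plus twice the residual optimum never increases, which gives the cost bound. On termination the program is feasible with no edges, so $p\le0$, and $b_v\ge0$ for all $v\in W$.

Now consider the moment at which a vertex $v$ leaves $W$. If no edge of $E$ meets $v$, its degree is at most $B_v$ and does not change again. Otherwise $x(\delta(v))>0$, because Step 2(a) did not apply. Then $b_v\ge1$, so $d_F(v)\le B_v-1$. At most four more edges at $v$ are chosen. □

PROOF OF THEOREM 1.1. No step increases a value of $p$, so $\nu(p)$ never increases. Initially $\nu(p)\le t$, since every set with a positive requirement contains a terminal.

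Suppose that Step 2(d) changes $p$ to $p'$. Every set with $p'(S)\ge1$ has $p(S)\ge64$. By Lemma 2.2,

$$64\,\nu(p')\le\Phi(p)<32\,\nu(p).$$

Thus $2\nu(p')\le\nu(p)-1$, that is, $\nu(p')+1\le(\nu(p)+1)/2$. Step 2(d) is therefore performed at most $\log_2(t+1)$ times, and the final value of $L$ is at most $63\log_2(t+1)$.

There are at most $|E|+|V|$ other iterations. The cut constraints of a residual program can be separated by one minimum cut computation for each pair of vertices. A basic optimal solution can thus be found in polynomial time, as in [7].

Lemma 2.3 gives the cost and degree bounds, and shows that $d_F(S)\ge f(S)-L$ for all $S$. Menger's theorem gives $\lambda_H(u,v)\ge r_{uv}-L$. □

*Remark.* The same proof applies to any weakly supermodular $f$ for which (LP) is feasible, and gives $d_F(S)\ge f(S)-63\log_2(\nu(f)+1)$. The algorithm runs in polynomial time whenever the residual cut constraints can be separated in polynomial time.

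### 2.3 A Shortcutting and Counting Argument

Assume that conditions 1–3 of Lemma 2.2 fail. Then $0<x_e<1$ for all $e$, every vertex of $W$ has degree at least five, and every heavy edge has an end in $W$. We construct a weighted graph that satisfies all the cut constraints (Claim 2.6) and has at most $16\nu(p)$ edges (Claim 2.7).

Take $\mathcal L$ and $T$ from Lemma 2.1. Every $S\in\mathcal L$ has $\delta(S)\ne\emptyset$, so $p(S)\ge1$ and $|\delta(S)|\ge2$. The members of $\mathcal L\cup\{V\}$ are the *nodes* of a tree rooted at $V$, in which the parent of $S$ is the smallest node properly containing $S$. The *owner* of a vertex is the smallest node containing it.

The *route* of an edge is the tree path between the owners of its ends. For $S\in\mathcal L$, an edge belongs to $\delta(S)$ exactly when its route uses the tree edge between $S$ and its parent.

**Rings.** A set $S\in\mathcal L$ is a *ring* if it has exactly one child $R$ and owns no vertex of $W$. Its *layer* is $S-R$, and its *edges* are the edges with an end in the layer. Such an edge is *inner* if its other end is in $R$, and *outer* if its other end is outside $S$. A ring is *thin* if it has exactly two edges and both are light.

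**CLAIM 2.4.** *Every edge of a ring is inner or outer, and every ring has at least two edges. A thin ring has one inner and one outer edge, and they have the same value.*

PROOF. An edge with both ends in the layer would have a zero coordinate in every basis vector of Lemma 2.1, which is impossible. The outer edges form $\delta(S)-\delta(R)$ and the inner edges form $\delta(R)-\delta(S)$. Hence

$$x(\text{outer edges})-x(\text{inner edges})=p(S)-p(R)\in\mathbb Z.$$

Linear independence gives $\delta(S)\ne\delta(R)$, so the ring has an edge. Since all values are fractional, it has at least two.

Two light values have a sum strictly between 0 and 1. The two edges of a thin ring are therefore of different kinds. Their values differ by an integer, so they are equal. □

**Shortcutting.** In each thin ring, *glue* together the two edge ends that lie in its layer. Each end of an edge is glued at most once, because a vertex has only one owner. Thus $E$ is partitioned into maximal sequences in which consecutive edges are glued. We call these sequences *strands*. An edge that is not glued forms a strand by itself. By Claim 2.4, all edges of a strand have the same value.

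**CLAIM 2.5.** *No strand is cyclic, and the routes of the edges of a strand concatenate to a path in the tree.*

PROOF. By Claim 2.4, a glued edge has a route of positive length. At a thin ring, the route of the inner edge leaves towards the child, and the route of the outer edge leaves towards the parent. The concatenation is therefore a walk that never traverses the same tree edge twice in succession. In a tree, such a walk is a path. In particular, it cannot be a closed walk of positive length. □

Replace every strand by a single edge joining its two unglued ends, and give this edge the common value of the strand. Call the resulting graph $G^*=(V,E^*)$, its values $x^*$, and its cuts $\delta^*(X)$. Vertices in the layers of thin rings are isolated in $G^*$, and all other vertices keep their degrees. If there are $\theta$ thin rings, then

$$|E^*|=|E|-\theta.$$

By Claim 2.5, the route of a new edge is the edge-disjoint union of the routes in its strand. Consequently

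$$x^*(\delta^*(S))=x(\delta(S))=p(S)\qquad\text{for all }S\in\mathcal L.\tag{1}$$

Other cuts can lose a great deal of value, since a strand may cross them many times. Nevertheless, none of them becomes violated.

**CLAIM 2.6.** *$x^*(\delta^*(X))\ge p(X)$ for every $X\subseteq V$.*

PROOF. Say that $X$ *splits* a set $U$ if both $U\cap X$ and $U-X$ are nonempty. Say that $X$ *crosses* $S$ if it splits both $S$ and $V-S$. We use induction on the number of members of $\mathcal L$ that $X$ crosses.

**Base case.** Suppose that $X$ crosses no member of $\mathcal L$. Each tree edge divides $V$ into two sides $S$ and $V-S$, and at least one side is not split by $X$. Direct the tree edge away from such a side. The directed tree has a node $Q$ with no outgoing edge. For each component of the tree minus $Q$, the vertices owned by its nodes lie all inside $X$ or all outside $X$. This has two consequences.

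- The route of every edge in $\delta(X)$ contains $Q$.
- Two ends glued at a ring other than $Q$ lie on the same side of $X$.

Consider a strand that has no gluing at $Q$. By Claim 2.5, at most one of its edges has $Q$ on its route, so at most one of its edges is in $\delta(X)$. None of its glued pairs is separated by $X$. Its two unglued ends are therefore separated exactly when one of its edges is in $\delta(X)$. So this strand contributes equally to $x(\delta(X))$ and $x^*(\delta^*(X))$.

If $Q$ is not a thin ring, this applies to every strand, and $x^*(\delta^*(X))=x(\delta(X))\ge p(X)$.

Suppose instead that $Q$ is a thin ring with child $R$. Exactly one strand has a gluing at $Q$. Of its edges, only the two glued at $Q$ can be in $\delta(X)$, and both are light. Thus

$$x^*(\delta^*(X))>x(\delta(X))-1\ge p(X)-1.$$

The set $X$ splits neither $R$ nor $V-Q$, and the vertices of $Q-R$ are isolated in $G^*$. Hence $\delta^*(X)$ is empty or equals $\delta^*(Q)$. By (1), $x^*(\delta^*(X))$ is an integer, and so it is at least $p(X)$.

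**Induction step.** Suppose that $X$ crosses $S\in\mathcal L$. We first check that each of the four sets $X\cap S$, $X\cup S$, $X-S$ and $S-X$ crosses fewer members of $\mathcal L$ than $X$ does. None of them crosses $S$.

Let $S'\in\mathcal L$ be a set that $X$ does not cross. By laminarity, $S$ does not cross it either. So each of $X$ and $S$ leaves one of the sides $S'$ and $V-S'$ unsplit. If they left opposite sides unsplit, then one side of $X$ and one side of $S$ would together cover $V$. This is impossible, since $X$ crosses $S$. So they leave the same side unsplit, and then so do all four sets. None of the four sets crosses $S'$, as needed.

Put $h(Y)=x^*(\delta^*(Y))-p(Y)$. By (1), $h(S)=0$. Weak supermodularity of $p$ gives at least one of

$$h(X)+h(S)\ge h(X\cap S)+h(X\cup S),\qquad h(X)+h(S)\ge h(X-S)+h(S-X).$$

Both right-hand sides are nonnegative by induction. Hence $h(X)\ge0$. □

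**CLAIM 2.7.** *$|E^*|\le16\,\nu(p)$.*

PROOF. We use the following notation.

- $\ell$ is the number of minimal members of $\mathcal L$, and $\ell_0$ is the number of them that contain no vertex of $W$.
- $n_2$ is the number of rings that have exactly two edges and are not thin.
- $n_3$ is the number of rings with at least three edges.
- $D$ is the sum of the degrees of the vertices of $W$, so that $D\ge5|W|$.

The minimal members are disjoint and have positive requirements, so $\ell\le\nu(p)$.

At most $\ell$ members of $\mathcal L$ have two or more children, and at most $|W|$ members own a vertex of $W$. Every other member is a ring or is counted by $\ell_0$. Since $|E^*|=|\mathcal L|+|T|-\theta$ and $|T|\le|W|$, we get

$$|E^*|\le\ell+\ell_0+2|W|+n_2+n_3.\tag{2}$$

Next we count edge ends in $G^*$. The set $W$, the layers of the rings that are not thin, and the minimal members counted by $\ell_0$ are pairwise disjoint. Their vertices have the same degrees in $G^*$ as in $(V,E)$. Each minimal member $S$ contains at least $|\delta(S)|\ge2$ edge ends. Therefore

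$$2|E^*|\ge D+2n_2+3n_3+2\ell_0.\tag{3}$$

Together, (2) and (3) give $D+n_3\le2\ell+4|W|\le2\ell+\frac45D$, that is,

$$D+5n_3\le10\ell.$$

A ring counted by $n_2$ has a heavy edge. One end of this edge is in the layer and hence outside $W$, so its other end is in $W$. Different rings give different edges, since such an edge has only one end outside $W$. Thus $n_2\le D$. Substituting in (2),

$$|E^*|\le2\ell+\tfrac25D+D+n_3\le2\ell+\tfrac75(D+5n_3)\le16\ell.\qquad\square$$

Now let $X_1,\dots,X_m$ be pairwise disjoint sets. Each edge of $G^*$ lies in at most two of their cuts and has value less than 1. Also, $E^*\neq\emptyset$. By Claims 2.6 and 2.7,

$$\sum_ip(X_i)\le\sum_ix^*(\delta^*(X_i))<2|E^*|\le32\,\nu(p).$$

This is condition 4, and Lemma 2.2 is proved.

## 3. REQUIREMENTS GIVEN BY VERTEX TYPES

We now prove Theorem 1.2, so let $r_{uv}=\min\{r_u,r_v\}$. If $q=0$, the empty subgraph suffices, so assume $q\ge1$. Instead of lowering all requirements, we retire one terminal at a time. The retirement rule is chosen so that the losses do not accumulate.

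### 3.1 Algorithm

Fix a vertex $s$ of maximum type. We maintain a set $A\subseteq V-s$ of *active* terminals, initially all vertices of $V-s$ with positive type. Define

$$f_A(S)=\max\{r_u:\ u\in A,\ S\text{ contains exactly one of }u\text{ and }s\}.$$

This is the requirement function of a Steiner network instance, so it is weakly supermodular. Initially $f_A=f$. For $u\in A$, let

$$U_u=\{s\}\cup\{v\in A-u:\ r_v\ge r_u\}.$$

> **Algorithm 2**
>
> Run Algorithm 1 with the residual requirement $p=f_A-d_F$, and with Step 2(d) replaced by the following.
>
> (d′) *Retiring a terminal:* Find $u\in A$ such that $F$ contains at least $r_u-64q$ edge-disjoint paths from $u$ to the set $U_u$. Remove $u$ from $A$.

**LEMMA 3.1.** *If a suitable terminal exists whenever Step 2(d′) is reached, then Algorithm 2 returns in polynomial time a subgraph $H$ of cost at most $2\,\mathrm{LP}^*$, with $d_H(v)\le B_v+3$ and $\lambda_H(u,v)\ge r_{uv}-64q$ for all $u,v$.*

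PROOF. Every iteration removes an element of $E$, $W$ or $A$, and Step 2(d′) needs only maximum flow computations. Retiring a terminal increases no value of $p$. Lemma 2.3 therefore gives the cost and degree bounds.

Let $s\notin S$, and let $u\in S$ have positive type. We show that $d_H(S)\ge r_u-64q$. Among the vertices of $S$ with type at least $r_u$, choose one, $w$, that remains active longest.

If $w$ is active on termination, then $p(S)\le0$ gives $d_H(S)\ge r_w\ge r_u$. Otherwise, consider the moment at which $w$ is retired. By the choice of $w$, the set $S$ is then disjoint from $U_w$. All the paths found in Step 2(d′) leave $S$, so $d_H(S)\ge r_w-64q\ge r_u-64q$.

Any cut separating two vertices has a side that avoids $s$ and contains one of them. The connectivity bound follows from Menger's theorem. □

**LEMMA 3.2.** *Whenever Step 2(d′) is reached, some active terminal can be retired.*

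### 3.2 A Counting Argument

PROOF OF LEMMA 3.2. Steps 2(a)–(c) do not apply, so Lemma 2.2 gives $\Phi(p)<32\nu(p)$. In particular $\nu(p)\ge1$, and so $A\ne\emptyset$. Every set with positive residual requirement contains $s$ or an active terminal. Thus $\nu(p)\le|A|+1\le2|A|$, and

$$\Phi(p)<64|A|.\tag{4}$$

Suppose that no terminal can be retired. Choose a set $A'\subseteq A$ of at least $|A|/q$ terminals of the same type. For $u\in A'$, consider the sets that contain $u$ and avoid $U_u$. Among those that minimize $d_F$, let $X_u$ be inclusion-minimal. By Menger's theorem, $d_F(X_u)<r_u-64q$. Since $X_u$ separates $u$ from $s$, we get $p(X_u)>64q$.

These sets are pairwise disjoint, by the standard argument for isolating cuts. Distinct $u,v\in A'$ satisfy $v\in U_u$ and $u\in U_v$. Hence $X_u-X_v$ is a candidate set for $u$, and $X_v-X_u$ is a candidate set for $v$. Moreover,

$$d_F(X_u-X_v)+d_F(X_v-X_u)\le d_F(X_u)+d_F(X_v).$$

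Both differences are therefore minimizers, and minimality gives $X_u\cap X_v=\emptyset$.

It follows that $\Phi(p)>64q\,|A'|\ge64|A|$, contradicting (4). □

Lemmas 3.1 and 3.2 give the loss $64q$. For the other bound, let $g=\lceil8\sqrt{r_{max}}\rceil$ and round every type down to a multiple of $g$. This only relaxes (LP). Each requirement falls by at most $g-1\le8\sqrt{r_{max}}$, and at most $r_{max}/g\le\sqrt{r_{max}}/8$ distinct positive requirements remain. On the rounded instance we lose at most a further $8\sqrt{r_{max}}$. Choosing the better of the two guarantees proves Theorem 1.2.

**Integrality Gap Examples.** Both examples below have requirements given by types, so they apply to both theorems.

*Some connectivity must be lost.* This example is due to Lau and Singh [10]. Take $K_{2,2m}$, where the two vertices on the first side have type $m$ and degree bound $m$. The other $2m$ vertices have type 1 and degree bound 2. The vector $x\equiv\frac12$ is feasible. An exact solution needs $m$ paths of two edges, and one edge at each of the other $m$ vertices. One of the two vertices on the first side then has degree at least $3m/2$, a violation of $r_{max}/2$.

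*The cost bound $\mathrm{LP}^*$ of [6, 8] is unattainable with Steiner vertices.* This example uses half-integral odd cycles, as in the terminal backup problem [1]. Take three terminals $t_1,t_2,t_3$ of type $k$, and $k$ disjoint triangles on vertices of type 0. Join the $i$-th corner of each triangle to $t_i$ by an edge of cost 0. Triangle edges cost 1, and the degrees are unrestricted.

Give value 1 to the free edges and value $\frac12$ to the triangle edges. Each triangle, together with its three free edges, contributes at least 1 to every cut that separates terminals. Hence $\mathrm{LP}^*\le3k/2$.

Now let $H$ give connectivity at least $k-L$ between the terminals. For each $i$, at least $k-L$ of the $i$-th corners must meet a triangle edge of $H$. A triangle with $j$ chosen edges has at most $j+1$ such corners. So $H$ costs at least $3(k-L)-k=2k-3L$. For any loss $L=o(k)$, the ratio to $\mathrm{LP}^*$ is at least $\frac43-o(1)$.

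## Concluding Remarks

The linear dependence of the degree violation on $r_{max}$, though unavoidable when (LP) is rounded with exact connectivity, vanishes once an additive $O(\log t)$ of connectivity is given up. Two questions are not settled here. The first is whether constant loss and constant degree violation can be achieved together for arbitrary requirements. Theorem 1.2 shows this only for requirements given by a bounded number of types. The second is whether an algorithm that goes beyond (LP) can achieve exact connectivity with degree violation $o(r_{max})$ whenever an integral solution exists.
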